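# Distributed Optimal Dispatch under Stationary Ergodic Packet Drops: Sharp Step-Size Conditions, and an Exact Loss Threshold for Independent Drops

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the running-sum algorithm of Wu et al. for dispatching distributed energy resources (DERs) with strictly convex costs over a strongly connected directed network. Its known guarantee requires independent packet drops and square-summable steps, and covers only the times at which an agent's weight exceeds a threshold. For nonincreasing, vanishing, nonsummable steps $\gamma(t)$, we prove that this thresholded convergence to the optimal set holds on all instances under all stationary ergodic drops without dead links if and only if $t\gamma(t)$ is bounded. Under i.i.d. drops, it holds on all instances if and only if $\gamma(t)\ln t\to0$. Under either condition, the ratio of the two running sums converges along the whole sequence. For independent Bernoulli links and a nondegenerate splitting of the demand, we also determine exactly when the original iterates converge without a threshold. Under a local growth condition, we obtain their exact almost sure rate exponent for power-law steps.**

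***Index Terms*—Distributed algorithms; Ergodic processes; Optimal DER coordination; Packet drops; Random matrix products.**

## I. Introduction

A distribution grid may contain many small generators and controllable loads. Operating them economically means sharing a given demand at minimum total cost. Distributed algorithms do this by letting neighboring devices agree on an incremental cost, so their guarantees depend on the model of the communication network.

These models have become steadily more general. Fixed directed networks were treated in [2]. Time-varying directed networks with bounded delays were treated in [4], using the gradient-push method of [3]. Packet drops that the sender cannot detect can be compensated by transmitting running sums [5]. When the network is connected over every window of a fixed length, running sums yield optimization algorithms with explicit rates [6], [7], including a geometric rate for strongly convex dispatch [8].

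Random drops provide no such window. Wu, Yang, Wu, Kalsi and Johansson [1] combined gradient-push with running sums for drops that are independent across time and links. Their theorem requires square-summable steps and concerns only the times at which an agent's weight is at least $N^{-N}$, where $N$ is the number of agents. Convergence of the whole sequence and the convergence rate were left open [1, Remarks 4 and 7].

This paper strengthens that theorem without changing the messages or the updates.

1. Independence is replaced by stationarity and ergodicity, with no mixing assumption, for steps of order at most $1/t$. For i.i.d. drops, square summability is relaxed to $\gamma(t)\ln t\to0$. Neither step-size condition can be weakened. Under either one, a locally available estimate converges along the whole sequence (Theorem 1).
2. For independent Bernoulli links and a nondegenerate demand splitting, a series test decides whether the original iterates converge. The test is governed by an exponent that we express as a minimum over subgraphs (Theorem 2 and Lemma 2).
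3. For the same links, power-law steps and a local growth condition, this exponent yields convergence rates (Theorem 3).

Other results on random networks use different hypotheses. The method of [9] needs i.i.d. graphs and knowledge of the instantaneous out-degrees. Dependent networks are allowed in [10], provided that the weights are column stochastic in conditional expectation. The method of [11] needs an undirected graph. Stationary ergodic networks are well understood for pure averaging [12], recently also with running sums [13]. In averaging, however, no gradient term is divided by a small weight. We do not claim to be faster than the geometrically convergent methods under their stronger hypotheses.

Several ideas are borrowed. The buffer representation comes from [5], and the treatment of gradients as perturbations from [3]. Pathwise noise conditions and the condition $\gamma(t)\ln t\to0$ are familiar in stochastic approximation [14], as is iterate averaging [15]. Our exponent solves an equation of Kesten's type [16], and its formula is akin to the cut formula for consensus in [17].

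Section II sets up the model, and Section III presents an example. Section IV contains the results and proofs. Section V evaluates the threshold for specific networks, and Section VI concludes.

## II. Preliminary

### A. Communication Network

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $N\ge2$ nodes and no self-loops. Link $e$ has sender $e^-$ and receiver $e^+$. Put $a_j=1/(1+d_j^{\rm out})$ and $\delta=\min_j a_j$.

**Assumption 1.** *The graph is strongly connected, and each agent knows its out-degree $d_j^{\rm out}$ in $\mathcal G$.*

Let $r_e(t)=1$ if link $e$ delivers in round $t$, and $r_e(t)=0$ otherwise. We use three nested loss models.

- **(L1)** The vector process $r(t)$ is stationary and ergodic, and $\mathbf P(r_e(0)=1)>0$ for every $e$.
- **(L2)** In addition, the vectors $r(t)$ are independent.
- **(L3)** In addition, the links are independent, with drop probabilities $q_e\in(0,1)$.

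The model of [1] is a special case of (L2) and contains (L3). We extend $r$ to a stationary process indexed by $\mathbb Z$.

### B. Distributed Dispatch with Running Sums

The DER coordination problem is
$$\min\sum_j C_j(x_j)\quad\text{subject to}\quad\sum_jx_j=\sum_jD_j,\quad x_j\in X_j,$$
where each $X_j$ is a compact interval and $D_j$ is the share of the demand known to agent $j$.

**Assumption 2.** *The problem is feasible, and each $C_j$ is strictly convex and continuously differentiable.*

Define
$$\chi_j(\lambda)=\arg\min_{x\in X_j}\{C_j(x)-\lambda x\},\qquad g_j=\chi_j-D_j,\qquad g=\frac1N\sum_jg_j .$$
Each $g_j$ is continuous and nondecreasing, and $|g_j|\le B$ for some $B$. The optimal incremental costs form the nonempty closed interval $\Lambda^*=\{g=0\}$. On it, $\chi_j$ equals the optimal generation $x_j^*$. The demand splitting is *nondegenerate* if $D_j\ne x_j^*$ for every $j$.

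**Assumption 3.** *The steps $\gamma(t)>0$ are deterministic and nonincreasing, with $\gamma(t)\to0$ and $\sum_t\gamma(t)=\infty$.*

Assumptions 1–3 hold throughout.

**Algorithm 1** ([1]). Start from any deterministic $v_j(0)$, with $y_j(0)=1$ and $\sigma_j(0)=\eta_j(0)=0$. In round $t\ge0$, agent $j$ proceeds as follows.

1. It broadcasts $\sigma_j(t+1)=\sigma_j(t)+a_jv_j(t)$ and $\eta_j(t+1)=\eta_j(t)+a_jy_j(t)$.
2. It stores the last pair received on each incoming link, initially $(0,0)$. It sets $(w_j,y_j)(t+1)$ equal to $a_j(v_j,y_j)(t)$ plus the total increment of the stored pairs in this round.
3. With all quantities at time $t+1$, it sets $\lambda_j=w_j/y_j$, $x_j=\chi_j(\lambda_j)$ and $v_j=w_j-\gamma\,(x_j-D_j)$.

### C. The Augmented System

As in [5], give each link $e$ coordinates $w_e=v_e$ and $y_e$, equal to the sender's running sums minus the receiver's stored values. On the index set $\mathcal V\cup\mathcal E$ we then have
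$$w(t+1)=M(t)v(t),\qquad y(t+1)=M(t)y(t).$$
The column stochastic matrix $M(t)$ acts on row vectors by
$$(uM)_e=r_eu_{e^+}+(1-r_e)u_e,\qquad (uM)_i=a_i\Big(u_i+\sum_{e^-=i}(uM)_e\Big).\tag{1}$$

Below, $C<\infty$ and $\beta\in(0,1)$ are constants that may change from line to line. For $t\ge1$, put
$$m(t)=\mathbf 1^\top w(t)/N,\qquad z(t)=w(t)-m(t)y(t),\qquad d(t)=\operatorname{dist}(m(t),\Lambda^*).$$
Then $\lambda_j-m=z_j/y_j$, and
$$m(t+1)=m(t)-\frac{\gamma(t)}N\sum_jg_j(\lambda_j(t)),\tag{2}$$
$$z(t)=\sum_{s=0}^{t-1}M(t-1)\cdots M(s)\,p(s).\tag{3}$$
Here $p(0)=v(0)-m(1)y(0)$, and $p(s)=v(s)-w(s)+(m(s)-m(s+1))y(s)$ for $s\ge1$. Each $p(s)$ has zero sum, and $\|p(s)\|_1\le C\gamma(s)$ with the convention $\gamma(0)=\gamma(1)$.

For $j\in\mathcal V$, let $u^{j,t}(k)$ be row $j$ of $M(t-1)\cdots M(t-k)$. Omitting the superscripts, define
$$U(k)=\max_{i\in\mathcal V}u_i(k),\qquad \Delta(k)=\max u(k)-\min u(k),\qquad \zeta(k)=\frac{\Delta(k)}{\max u(k)}.$$
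A block of consecutive rounds is *good* if it splits into $N$ sub-blocks, in each of which every link delivers at least once.

**Lemma 1.** *The following hold for every loss sequence.*

*(a) $\max u(k)$ is nonincreasing and $\min u(k)$ is nondecreasing. Also, $U(k)\ge\delta\max u(k)$ and $U(k+1)\ge\delta U(k)$.*

*(b) If $J$ is the first node attaining $U^{j,t}(k)$, then*
$$u^{j,t}(k+n)\ge U^{j,t}(k)\,u^{J,t-k}(n).\tag{4}$$

*(c) In the product over a good block of length $L$, all entries of the rows $j\in\mathcal V$ are at least $\delta^L$. Hence $y_j\ge\delta^L$ at the end of the block. The product contracts, by the factor $1-\delta^L$, both the oscillation of row vectors and the $\ell_1$ norm of zero-sum column vectors.*

*Proof.* Parts (a) and (b) follow from (1) and nonnegativity.

For (c), follow the support of $u(k)$. Nodes never leave it. A link enters it, together with its sender, when it delivers while its receiver is in the support. The link then stays, since both $u_e$ and $u_{e^+}$ are positive. Each sub-block therefore adds all links into the current support, and their senders. After $N$ sub-blocks the support is full.

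Positive entries of $M(t)$ are at least $\delta$, which gives the bound $\delta^L$. Subtracting $\delta^L$ from one node row leaves a nonnegative matrix with column sums $1-\delta^L$. This gives both contractions. ∎

## III. Motivating Example and Problem Statement

If agent $j$ receives nothing in round $t\ge1$, then $y_j(t+1)=a_jy_j(t)$ and
$$\lambda_j(t+1)=\lambda_j(t)-\frac{\gamma(t)}{y_j(t)}\,g_j(\lambda_j(t)).\tag{5}$$
An outage thus amplifies the step exponentially.

**Example 1.** Take two agents linked in both directions, with $C_j(x)=x^2/2$, $X_1=[1,3]$, $X_2=\{0\}$, $D_1=0$ and $D_2=2$. Then $\Lambda^*=\{2\}$, $g_1\ge1$, and
$$m(n+1)-m(n)=\gamma(n)(2-x_1(n))/2.\tag{6}$$
After two lossless rounds, $y_j=1$ and $\lambda_j=m$. Call $[s,t)$ a *framed outage* if nothing is delivered during it and the two rounds on each side of it are lossless. By (5),
$$\lambda_1(n)\le m(s)-\sum_{l=s}^{n-1}2^{l-s}\gamma(l),\qquad s\le n\le t.\tag{7}$$

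There are two effects. An outage of length about $\log_2(1/\gamma)$ displaces the local estimate $\lambda_1$. An outage of length about $1/\gamma$ displaces the network average $m$. Our goal is to determine when each effect prevents convergence.

## IV. Main Results

### A. Convergence under Correlated Packet Drops

Each agent can form, at no communication cost, the estimate
$$\hat\lambda_j(t)=\sigma_j(t)/\eta_j(t).$$

**Theorem 1.** *(i) Suppose that either (L1) holds and $\sup_t t\gamma(t)<\infty$, or (L2) holds and $\gamma(t)\ln t\to0$. Then almost surely (a.s.), for all $j$ and all $\kappa>0$,*
$$\operatorname{dist}(\lambda_j(t),\Lambda^*)\,\mathbf 1\{y_j(t)\ge\kappa\}\to0,\tag{8}$$
$$\operatorname{dist}(\hat\lambda_j(t),\Lambda^*)\to0.\tag{9}$$
*Consequently $\chi_j(\hat\lambda_j(t))\to x_j^*$, and $x_j(t)\to x_j^*$ along the times with $y_j(t)\ge\kappa$. For small $\kappa$, these times have positive lower density.*

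*(ii) Both step-size conditions are necessary for (8), already in Example 1. If $\sup_t t\gamma(t)=\infty$, then under some process satisfying (L1), property (8) fails a.s. for every $\kappa\le1$. If $\gamma(t)\ln t\not\to0$, the same failure occurs under every process satisfying (L3).*

**Remark 1.** Nonincreasing square-summable steps are $o(t^{-1/2})$. Hence Theorem 1 contains the conclusion of [1, Theorem 1] for the generations, and for the incremental cost when it is unique. The further assertion in [1] of convergence to a single point of a nontrivial interval $\Lambda^*$ can fail; see Remark 2.

### B. Convergence without a Threshold

Assume (L3). A *cell* $K$ is a strongly connected subgraph of $\mathcal G$ other than $\mathcal G$ itself. A single node is a cell. Let $F_K$ be the set of links that do not belong to $K$ but whose receivers do. This set is nonempty, so
$$c_K=\sum_{e\in F_K}\ln(1/q_e)>0.$$

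Obtain $M_K(t)$ from $M(t)$ by setting $r_e=0$ for $e\notin K$ and restricting to the nodes and links of $K$. With $\|\cdot\|_1$ denoting the largest column sum, put
$$Z_K(n)=\|M_K(n-1)\cdots M_K(0)\|_1,\qquad \Psi_K(\theta)=\lim_{n\to\infty}\frac1n\ln\mathbf E\,Z_K(n)^{-\theta}.$$
Thus $c_K$ measures how unlikely it is that $K$ is cut off, and $\Psi_K$ measures how fast its weight then drains. Define
$$\alpha=\min_K\alpha_K,\qquad\text{where }\Psi_K(\alpha_K)=c_K.$$

Finally, let $P_K$ be the matrix on the nodes of $K$ whose row $i$ equals $a_i$ at $i$ and at its out-neighbors along links of $K$, and zero elsewhere. Let $\rho_K$ be its Perron root. The next lemma is proved in Appendix A.

**Lemma 2.** *Under (L3), the following hold.*

*(a) Almost surely $u^{j,t}(k)\to\pi_j(t)\mathbf 1^\top$ as $k\to\infty$, where $\pi_j(t)>0$ is stationary. For each $\theta>0$, $\mathbf E\,\zeta(k)^\theta$ decays exponentially in $k$.*

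*(b) Each $\Psi_K$ exists, the positive root $\alpha_K$ exists and is unique, and*
$$\frac{c_K}{\ln(1/\rho_K)}\le\alpha_K\le\frac{c_K-\sum_{e\in K}\ln(1-q_e)}{\ln(1/\rho_K)}.\tag{10}$$

*(c) Let $H_j(\xi)=\mathbf P(\pi_j(0)<\xi)$ and $H=\max_jH_j$. For $0<\theta<\alpha$, all moments $\mathbf E\,\pi_j(0)^{-\theta}$ are finite, and*
$$(\delta^2\xi)^\alpha\le H(\xi)\le C\xi^\theta,\qquad 0<\xi\le1.$$

*(d) $H_j(2\xi)\le CH_j(\xi)$ for all $\xi>0$. For $0<\theta<\alpha$, there is $\theta'>0$ such that*
$$H(s\xi)\le C(s^\theta+s^{\theta'})H(\xi),\qquad s\ge0,\quad 0<\xi\le\gamma(1).$$

**Theorem 2.** *Assume (L3).*

*(i) If $\sum_tH(\gamma(t))<\infty$, then a.s. all $\lambda_j(t)$ converge to a common point of $\Lambda^*$, and $x_j(t)\to x_j^*$.*

*(ii) If $\sum_tH(\gamma(t))=\infty$ and the splitting is nondegenerate, then a.s. some $\lambda_j(t)$ does not converge to a point of $\Lambda^*$.*

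*In particular, for a nondegenerate splitting and $\gamma(t)=\gamma_0t^{-\nu}$ with $0<\nu\le1$, the convergence in (i) holds if and only if $\nu\alpha>1$. For a nondegenerate splitting with $\alpha\le1$, it fails for every step sequence satisfying Assumption 3.*

**Theorem 3.** *Assume (L3), $\gamma(t)=\gamma_0t^{-\nu}$ with $0<\nu\le1$, and $\Lambda^*=\{\lambda^*\}$. Suppose that, near $\lambda^*$, each $\chi_j$ is Lipschitz and $|g(\lambda)|\ge\mu|\lambda-\lambda^*|$ with $\mu>0$. If $\nu=1$, suppose also that $\gamma_0\mu>1$. Then the following hold a.s.*

*(i) $|\hat\lambda_j(t)-\lambda^*|=o(t^{-b})$ for every $b<\nu\min\{1,\alpha\}$.*

*(ii) If $\nu\alpha>1$ and the splitting is nondegenerate, then*
$$\limsup_{t\to\infty}\frac{\ln\max_j|\lambda_j(t)-\lambda^*|}{\ln t}=\frac1\alpha-\nu .$$

The conditions near $\lambda^*$ hold, for instance, for quadratic costs when some $x_j^*$ is interior to $X_j$.

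### C. Proof of Theorem 1

We begin with a deterministic criterion, which also applies to adversarial drops. Let $I_L(n)=0$ if $n\ge L$ and the block $[n-L,n)$ is good, and let $I_L(n)=1$ otherwise. Define
$$W_{L,\varepsilon}(s)=\sup_{t\ge s}\sum_{n=s}^{t-1}(I_L(n)-\varepsilon)\ge0 .$$

**Lemma 3.** *Suppose that for every $\varepsilon>0$ there is $L$ with $\gamma(s)W_{L,\varepsilon}(s)\to0$. Then $z(t)\to0$, $d(t)\to0$, and the conclusions of Theorem 1(i) hold for this loss sequence.*

*Proof. Step 1: disagreement.* Take $\varepsilon=1/4$ and the corresponding $L$ and $W$. Every $W(s)$ is finite, because $W(s)\le1+W(s+1)$.

If $t-s>4W(s)$, then $I_L(n)=0$ for at least half of the times $n\in[s,t)$. Hence $[s,t)$ contains at least $(t-s)/(2L)-1$ disjoint good blocks. By Lemma 1(c), the product over $[s,t)$ contracts zero-sum vectors by $C\beta^{t-s}$.

Let $s_t$ be the least $s\in[0,t]$ with $t-s\le4W(s)$. Then $s_t\to\infty$. Splitting (3) at $s_t$ and using the monotonicity of $\gamma$ gives
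$$\|z(t)\|_1\le C\sum_{s<s_t}\beta^{t-s}\gamma(s)+C\gamma(s_t)W(s_t)\to0 .$$

*Step 2: the average.* Suppose that $\lambda^+=\sup\Lambda^*$ is finite. Fix $\xi>0$, and put $b=g(\lambda^++\xi)>0$. Take $\varepsilon=b/(2b+2B)$ and the corresponding $L$ and $W$.

For large $n$ we have $\|z(n)\|_1\le\xi\delta^L$, so $I_L(n)=0$ implies $|\lambda_j(n)-m(n)|\le\xi$ for all $j$. Whenever $n$ is large and $m(n)>\lambda^++2\xi$, (2) therefore gives
$$m(n+1)-m(n)\le\gamma(n)\big[-b/2+(b+B)(I_L(n)-\varepsilon)\big].$$
If $s$ is large and $m>\lambda^++2\xi$ throughout $[s,t)$, summation by parts yields
$$m(t)\le m(s)-\frac b2\sum_{n=s}^{t-1}\gamma(n)+(b+B)\gamma(s)W(s).$$
Since $\sum\gamma=\infty$, every excursion above $\lambda^++2\xi$ ends. An excursion starting at a large time $s$ has height at most $B\gamma(s-1)+(b+B)\gamma(s)W(s)$, which tends to zero. As $\xi$ is arbitrary, $\limsup m\le\lambda^+$. The lower endpoint is treated symmetrically, so $d(t)\to0$.

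*Step 3: the estimates.* Property (8) follows from $\lambda_j-m=z_j/y_j$. With $L$ from Step 1, we have $y_j\ge\delta^L$ on a set of times of lower density at least $3/4$. Moreover,
$$\hat\lambda_j(t)=\frac{\sum_{s<t}v_j(s)}{\sum_{s<t}y_j(s)},\qquad v_j=y_jm+z_j-\gamma g_j(\lambda_j),\qquad y_j\le N.$$
The distance to $\Lambda^*$ is convex, so for large $t$,
$$\operatorname{dist}(\hat\lambda_j(t),\Lambda^*)\le\frac Ct\Big(1+\sum_{s=1}^{t-1}\big[d(s)+|z_j(s)|+\gamma(s)\big]\Big).\tag{11}$$
This proves (9). The claims about generations follow from the continuity of $\chi_j$. ∎

*Proof of Theorem 1(i).* By ergodicity, every link delivers infinitely often. Hence the probability that $[0,L)$ is not good tends to zero as $L\to\infty$. Given a rational $\varepsilon>0$, choose $L$ making this probability smaller than $\varepsilon/2$.

Under (L1), Birkhoff's theorem shows that $S(t)=\sum_{n<t}(I_L(n)-\varepsilon)$ satisfies $S(t)/t\to-c$ a.s., for some $c>0$. Therefore
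$$W(s)=\sup_{t\ge s}S(t)-S(s)=o(s).$$

Under (L2), the variables $I_L(n)$ within each residue class modulo $L$ are independent. Hoeffding's inequality, applied to each class, gives
$$\mathbf P(S(s+k)>S(s))\le C\beta^k,\qquad s\ge L.$$
An increment larger than $x$ requires $k>x$, so $\mathbf P(W(s)>x)\le C\beta^x$. By Borel–Cantelli, $W(s)=O(\ln s)$ a.s.

In both cases $\gamma(s)W(s)\to0$, and Lemma 3 applies. ∎

*Proof of Theorem 1(ii).* Suppose that, for some $\xi\in(0,1)$, infinitely many framed outages $[s,t)$ satisfy $\sum_{n=s}^{t-1}\gamma(n)\ge2\xi$. We show that (8) then fails.

If (8) held for some $\kappa\le1$, then $m(s)\to2$ and $m(t+2)\to2$ along these outages. Hence $m(t)-m(s)\to0$. Put $\Gamma(n)=\sum_{l=s}^{n-1}\gamma(l)$. By (7),
$$2-x_1(n)\ge\min\{1,\Gamma(n)+2-m(s)\}.$$
In (6), the rounds with $\Gamma(n)<\xi$ contribute at least $-o(1)$. The other rounds have total step size at least $\xi-o(1)$. Thus $m(t)-m(s)\ge\xi^2/2-o(1)$, a contradiction.

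It now suffices to find $t_k\to\infty$ such that $[t_k/2,t_k)$ contains such an outage with probability tending to one. Infinitely many of these events then occur a.s.

Suppose first that (L3) holds and $\gamma(t_k)\ln t_k\ge c>0$. Let $\ell_k=\lceil c'\ln t_k\rceil$, with $c'>0$ so small that $(\prod_eq_e)^{\ell_k}\ge t_k^{-1/2}$ for large $k$. The window contains order $t_k/\ln t_k$ disjoint blocks of length $\ell_k+4$. With probability tending to one, one of them consists of an outage of length $\ell_k$ and its frame. The total step size in this outage is at least $cc'$.

Suppose next that $\sup_t t\gamma(t)=\infty$. Choose $t_k$ such that the integers $\ell_k=\lceil1/\gamma(t_k)\rceil$ are distinct and $\sum_kk\ell_k/t_k\le1/2$. Concatenate i.i.d. cycles, each consisting of two lossless rounds followed by a total outage. The outage has length $\ell_k$ with probability $k/t_k$, and length zero otherwise.

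The mean cycle length $\bar\ell$ is finite. The stationary version of this process is a function of a stationary, irreducible, positive recurrent Markov chain, so it satisfies (L1). By the law of large numbers, with probability tending to one the cycles with indices between $0.6t_k/\bar\ell$ and $0.9t_k/\bar\ell$ all lie in the window. The probability that none of them has outage length $\ell_k$ is at most $Ce^{-0.3k/\bar\ell}$. Such an outage has total step size at least one. ∎

**Remark 2.** In Example 1, take instead $X_1=[1,2]$, with (L3), $q_e=0.95$ and $\gamma(t)=t^{-2/3}$. The assumptions of [1] hold, $\Lambda^*=[2,\infty)$, and $m$ is nondecreasing by (6).

Cut $[2^k,2^{k+1})$ into blocks of length $k+4$. The number of blocks consisting of an outage of length $k$ and its frame is binomial, with mean of order $1.805^k/k$. By Chebyshev's inequality and Borel–Cantelli, it a.s. exceeds $1.7^k$ for large $k$.

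If $m$ were bounded, then by (7) each such outage would end with $\lambda_1\le1$ for large $k$. Each would raise $m$ by at least $\gamma(2^{k+1})/2$, which is impossible because $1.7>2^{2/3}$. Thus $m\to\infty$, and since $z\to0$, the thresholded iterates also tend to infinity. This is why (8) is stated as a distance to $\Lambda^*$.

### D. Proofs of Theorems 2 and 3

By Lemma 2(a) and Borel–Cantelli, a.s. $\zeta^{j,t}(t)\le1/2$ for large $t$. Both $y_j(t)/N$ and $\pi_j(t)$ lie between the extreme entries of $u^{j,t}(t)$. Hence, eventually,
$$\tfrac12N\pi_j(t)\le y_j(t)\le2N\pi_j(t).\tag{12}$$
Since each $p(s)$ has zero sum, (3) gives
$$|z_j(t)|\le C\sum_{k=1}^t\gamma(t-k)\Delta^{j,t}(k).\tag{13}$$
Therefore, eventually,
$$|\lambda_j(t)-m(t)|\le CR_j(t),\qquad R_j(t)=\sum_{k=1}^t\gamma(t-k)\frac{\Delta^{j,t}(k)}{\pi_j(t)}.\tag{14}$$

The numerator and denominator in (14) are dependent. To separate them, let $n\to\infty$ in (4) and use Lemma 1(a):
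$$\frac{\Delta^{j,t}(k)}{\pi_j(t)}\le\frac{\zeta^{j,t}(k)}{\delta\,\pi_J(t-k)}.\tag{15}$$
The pair $(\zeta^{j,t}(k),J)$ depends only on the rounds in $[t-k,t)$. The vector $(\pi_i(t-k))_i$ depends only on earlier rounds, so it is independent of this pair.

**Lemma 4.** *Assume (L3). Let $b(t)>0$ be nonincreasing with $\sum_tH(b(t))=\infty$. Then there is an agent $j$ such that, a.s., $\liminf y_j(t)/b(t)=0$ along the rounds $t$ in which $j$ receives nothing.*

*Proof.* Choose $j$ with $\sum_tH_j(b(t))=\infty$. Fix $\varepsilon>0$, and let $A_t=\{\pi_j(t)<\varepsilon b(t)\}$. By Lemma 2(d), $\sum_t\mathbf P(A_t)=\infty$. For $s<t$,
$$A_t\subset\{\min u^{j,t}(t-s)<\varepsilon b(t)\}\subset\{\pi_j(t)<2\varepsilon b(t)\}\cup\{\zeta^{j,t}(t-s)>1/2\}.$$
The middle event is independent of $A_s$. Lemma 2(a) and (d) then give
$$\mathbf P(A_s\cap A_t)\le C\,\mathbf P(A_s)\big(\mathbf P(A_t)+\beta^{t-s}\big).$$
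By Lemma 5(a) in Appendix B, the event that $A_t$ occurs infinitely often has positive probability.

Since $b$ is nonincreasing, this event is contained in its time shift $\{\pi_j(t+1)<\varepsilon b(t)\text{ infinitely often}\}$, which has the same probability. By ergodicity, its probability is one.

The event $A_t$ is determined before round $t$. Independently of the past, agent $j$ receives nothing in that round with a fixed positive probability. By Lemma 5(b), both happen together infinitely often. Now use (12) and let $\varepsilon\to0$ along a sequence. ∎

*Proof of Theorem 2.* (i) Fix $\varepsilon>0$. If $R_j(t)>2\varepsilon$, then for some $k$ its $k$th term exceeds $\varepsilon/k^2$. By (15), independence and Lemma 2(d),
$$\mathbf P(R_j(t)>2\varepsilon)\le\sum_{k=1}^t\mathbf E\,H\Big(\frac{k^2\zeta(k)}{\delta\varepsilon}\gamma(t-k)\Big)\le\sum_{k=1}^tb_kH(\gamma(t-k)),$$
where $\sum_kb_k<\infty$ by Lemma 2(a). The right side is summable in $t$. Hence $\lambda_j-m\to0$ a.s.

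Lemma 2(c) gives $\sum_t\gamma(t)^\alpha<\infty$, so $\gamma(t)=O(t^{-1/\alpha})$. By the proof of Theorem 1(i), $d(t)\to0$.

It remains to show that $m$ converges. Suppose that, at some time $t$, the distance from $m(t)$ to $\mathbb R\setminus\Lambda^*$ exceeds $\sup_{s\ge t}\max_j|\lambda_j(s)-m(s)|$. Then (2) shows inductively that $m$ is constant from time $t$ on. If there is no such time, $m$ approaches the set of finite endpoints of $\Lambda^*$. Its increments vanish, so it converges to one of them.

(ii) Apply Lemma 4 with $b=\gamma$. If $\lambda_j(t)$ converged to a point of $\Lambda^*$, then $g_j(\lambda_j(t))\to x_j^*-D_j\ne0$. By (5), the increments of $\lambda_j$ would be unbounded, a contradiction.

The final assertions follow from Lemma 2(c). ∎

*Proof of Theorem 3.* Let $h(t)=\min\{1,\max_j|\lambda_j(t)-m(t)|\}$. We know that $m(t)\to\lambda^*$. Since the $g_j$ are bounded, and Lipschitz near $\lambda^*$, eventually $|g_j(\lambda_j)-g_j(m)|\le Ch$. Thus (2) gives, for large $t$,
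$$d(t+1)\le(1-\mu\gamma(t))d(t)+C\gamma(t)h(t).\tag{16}$$

For $0<\theta<\alpha$, (15) and Lemma 2 imply $\mathbf E(\Delta(k)/\pi_j)^\theta\le C\beta^k$. Also, $\gamma(t-k)\le C(k+1)t^{-\nu}$. Using Minkowski's inequality for $\theta\ge1$ and subadditivity for $\theta<1$, we obtain
$$\mathbf E\,R_j(t)^\theta\le Ct^{-\nu\theta}.\tag{17}$$
Similarly, (13) and $\Delta\le\zeta$ give $\mathbf E|z_j(t)|\le Ct^{-\nu}$.

(i) We may assume $b>0$. Choose $\theta<\min\{1,\alpha\}$ with $b<\nu\theta$. Eventually $h\le C\sum_jR_j^\theta$. The moment bounds therefore show that
$$\sum_tt^{b-1}\big(h(t)+|z_j(t)|+\gamma(t)\big)<\infty\quad\text{a.s.}$$
By Lemma 5(c), the partial sums of $h$, $|z_j|$ and $\gamma$ are $o(t^{1-b})$.

Next, divide (16) by $\gamma(t)$ and sum. Since $\limsup_t\,(1/\gamma(t)-1/\gamma(t-1))<\mu$, we get
$$\sum_{s\le t}d(s)=O\Big(1+\sum_{s\le t}h(s)\Big).$$
Now (11) proves the claim.

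(ii) Let $0<b<\nu-1/\alpha$, and choose $\theta<\alpha$ with $\theta(\nu-b)>1$. By (17), Markov's inequality and Borel–Cantelli, $h(t)=O(t^{-b})$ a.s. Since $\liminf_t\mu t\gamma(t)>b$, a sufficiently large multiple of $t^{-b}$ is eventually a supersolution of (16). Hence $d(t)=O(t^{-b})$, which proves the upper bound.

For the lower bound, Lemma 2(c) gives $\sum_tH(t^{-1/\alpha})=\infty$. Lemma 4, (5) and nondegeneracy then give an agent $j$ with
$$|\lambda_j(t+1)-\lambda_j(t)|\ge t^{1/\alpha-\nu}$$
infinitely often. ∎

## V. Case Studies

The following evaluations are analytic. They assume (L3) and a nondegenerate splitting.

### A. The Five-Bus Network

The network in [1, Section V-B] has the links $4\to1$, $1\to2$, $1\to3$, $2\to3$, $5\to3$, $5\to4$, $2\to5$ and $3\to5$. Let all drop probabilities equal $q$.

Out-degrees are at most two, so every cell has $\rho_K\ge1/3$ and $c_K\ge\ln(1/q)$. The cell $\{1\}$ attains both bounds. By (10),
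$$\alpha=\log_3(1/q).$$
With steps $\gamma_0/t$, the original iterates therefore converge to an optimal incremental cost **if and only if $q<1/3$**. The dispatch computed from $\hat\lambda_j$ converges for every $q<1$.

At the value $q=0.1$ simulated in [1], and under the hypotheses of Theorem 3, the original iterates have exact exponent $\log_{10}3-1\approx-0.523$. The error of $\hat\lambda_j$ is $o(t^{-b})$ for every $b<1$.

### B. Directed Rings

The only cells of a directed ring are its nodes, so
$$\alpha=\log_2\big(1/\max_eq_e\big).$$
A single link with $q_e\ge1/2$ thus prevents convergence of the original iterates for every admissible step sequence, whatever the size of the ring.

## VI. Conclusions

We identified the step sizes that guarantee thresholded convergence of running-sum dispatch under stationary ergodic drops and under i.i.d. drops. With these steps, the ratio of running sums needs no threshold. For independent links and nondegenerate splittings, a series test decides whether the original iterates converge. Extending that test to Markovian drops remains open.

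## Appendix A: Proof of Lemma 2

Fix $t=0$, and count rounds backward in time.

*Step 1: part (a).* A run of $N$ lossless rounds is good and has some probability $p_0>0$. By Lemma 1(c),
$$\mathbf E\Delta(k)\le(1-p_0\delta^N)^{\lfloor k/N\rfloor}.$$
Moreover, $\min u(n)\ge\delta^n$ except with probability at most $(1-p_0)^{\lfloor n/N\rfloor}$. Together with Lemma 1(a), these facts give the positive limit $\pi_j$. For $n\le k$, they also give
$$\mathbf E\zeta(k)\le(1-p_0)^{\lfloor n/N\rfloor}+\delta^{-n}\mathbf E\Delta(k).$$
Taking $n=\lfloor\varepsilon k\rfloor$ with small $\varepsilon$ proves exponential decay. The other moments follow from $\zeta\le1$ and Jensen's inequality.

*Step 2: part (b).* By submultiplicativity of the norm and independence, $\ln\mathbf EZ_K(n)^{-\theta}$ is superadditive in $n$. Thus $\Psi_K$ exists, and
$$\mathbf EZ_K(n)^{-\theta}\le e^{n\Psi_K(\theta)}.\tag{18}$$

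The matrix $P_K$ is irreducible and substochastic. Since $K\ne\mathcal G$, some row sum is below one, so $\rho_K<1$. Extend its positive right Perron vector $\phi$ to the links of $K$ by $\phi_e=\phi_{e^+}$.

By (1), $\phi^\top M_K(t)\ge\rho_K\phi^\top$ for every loss pattern. Hence $Z_K(n)\ge\rho_K^n$. If all links of $K$ deliver in all $n$ rounds, the node entries evolve by $P_K$, so $Z_K(n)\le C\rho_K^n$. Consequently,
$$\theta\ln(1/\rho_K)+\sum_{e\in K}\ln(1-q_e)\le\Psi_K(\theta)\le\theta\ln(1/\rho_K).$$
The function $\Psi_K$ is therefore finite, nonnegative, convex and continuous on $[0,\infty)$. It vanishes at zero and tends to infinity. It follows that it crosses $c_K$ exactly once, and (10) holds.

*Step 3: infinite moments above $\alpha$.* Call a set of links *silent* on a block if none of them delivers there. Suppose that $F_K$ is silent for $n$ rounds and that $j\in K$. By (1), row $j$ stays supported on $K$ and evolves by $M_K$. Hence $\pi_j$ is at most the norm of the product of $M_K$ over these rounds.

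This product is independent of the links in $F_K$, so
$$\mathbf E\pi_j^{-\theta}\ge e^{-nc_K}\,\mathbf EZ_K(n)^{-\theta}.$$
For $\theta>\alpha_K$, the right side tends to infinity with $n$.

*Step 4: finite moments below $\alpha$.* Fix $0<\theta<\alpha$. For $F\subset\mathcal E$, define
$$f_F(n)=\max_j\mathbf E\big[U^{j,0}(n)^{-\theta};\ F\text{ is silent for }n\text{ rounds}\big].$$
We use the following consequence of (4) and independence. If the rounds are cut into deterministic blocks and an event is imposed on each block, then an expectation of this form is at most the product of the corresponding maxima over starting nodes.

We show, by downward induction on $F$, that $f_F(n)$ decays exponentially for every $F\ne\emptyset$. Let $F$ be any set, possibly empty, and assume the claim for its strict supersets. This hypothesis is vacuous for $F=\mathcal E$.

Call a block *$F$-good* if it splits into $N$ sub-blocks, in each of which every link outside $F$ delivers. Consider a block of length $L\ge N$ that is not $F$-good. Repeatedly cut off the shortest piece in which all links outside $F$ deliver. At most $N-1$ such pieces can be cut off. Separate the last round from each of them.

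The block now consists of at most $N-1$ single rounds and at most $N$ intervals, on each of which some link outside $F$ is silent. There are $O(L^N)$ choices of the intervals and links. A single round contributes at most $\delta^{-\theta}$. The induction hypothesis therefore gives
$$\max_j\mathbf E\big[U^{j,0}(L)^{-\theta};\ F\text{ silent, block not }F\text{-good}\big]\le CL^N\beta^L\le\tfrac12\tag{19}$$
for a sufficiently large $L$, which we fix. Tile the past by blocks of this length.

Suppose that $F\ne\emptyset$. For each node $i$, choose a strongly connected component $K_i$ of $(\mathcal V,\mathcal E\setminus F)$ that, in this graph, has no incoming link and can reach $i$. Then $K_i$ is a cell, and $F_{K_i}\subset F$. By the support argument of Lemma 1(c), row $i$ of the product over an $F$-good block is at least $\delta^L$ on the nodes and links of $K_i$.

Suppose the first $F$-good block is the $(l+1)$st, and let $J$ attain $U(lL)$. Since the restriction of $M$ to a cell $K$ dominates $M_K$, Lemma 1(a) gives
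$$U(n)\ge\delta^{L+1}\,U(lL)\,Z',$$
where $Z'$ is the norm of the product of $M_{K_J}$ over the remaining $n'=n-(l+1)L$ rounds. Condition on the first $(l+1)L$ rounds. By (18), the expectation of $(Z')^{-\theta}$ on the event that $F$ stays silent is at most
$$\max_Ke^{n'(\Psi_K(\theta)-c_K)}\le\beta^{n'}.$$
Summing over $l$, and including the event that no complete block is $F$-good, we obtain from (19)
$$f_F(n)\le C\,2^{-\lfloor n/L\rfloor}+C\sum_{l<\lfloor n/L\rfloor}2^{-l}\beta^{\,n-(l+1)L}.$$
This decays exponentially and completes the induction.

Finally, apply (19) with $F=\emptyset$. If the first good block is the $(l+1)$st, then $\pi_j\ge\delta^LU(lL)$. Hence
$$\mathbf E\pi_j^{-\theta}\le\delta^{-\theta L}\sum_{l\ge0}2^{-l}<\infty.$$
Markov's inequality gives $H(\xi)\le C\xi^\theta$ for all $\xi>0$.

*Step 5: the lower bound in (c).* For $\xi\in(0,1]$, let $\tau$ be the first $k$ with $\max u(k)<\xi$. Then $\{\tau<\infty\}=\{\pi_j<\xi\}$, and on this event Lemma 1(a) gives $U(\tau)\ge\delta^2\xi$. Applying (4) on each event $\{\tau=k\}$ and using independence yields
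$$H(\delta^2\xi\xi')\le H(\xi)H(\xi'),\qquad \xi,\xi'\in(0,1].\tag{20}$$

Suppose that $H(\xi)<\xi_0^\alpha$, where $\xi_0=\delta^2\xi$. Then $H(\xi)\le\xi_0^{\theta_1}$ for some $\theta_1>\alpha$. Iterating (20) gives $H(\xi_0^n)\le\xi_0^{n\theta_1}$ for all $n$. Every $\pi_j$ would then have finite negative moments of all orders below $\theta_1$, contradicting Step 3.

*Step 6: part (d).* If $j$ receives nothing in round $t$, then $\pi_j(t+1)=a_j\pi_j(t)\le\pi_j(t)/2$. Hence
$$H_j(\xi)\ge H_j(2\xi)\prod_{e^+=j}q_e .$$
Iterating gives $H(s\xi)\le Cs^{\theta'}H(\xi)$ for $s\ge1$ and some $\theta'>0$.

For $s,\xi\in(0,1]$, this doubling bound and (20) give
$$H(s\xi)\le CH(s)H(\xi)\le Cs^\theta H(\xi).$$
For $1<\xi\le\gamma(1)$, use $H(\xi)=1$ and Step 4. The case $s=0$ is trivial. ∎

## Appendix B: Useful Lemmas

**Lemma 5.**

*(a) (Kochen–Stone [18].) If $\sum_t\mathbf P(A_t)=\infty$, then*
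$$\mathbf P(A_t\text{ infinitely often})\ge\limsup_{n\to\infty}\frac{\big(\sum_{t\le n}\mathbf P(A_t)\big)^2}{\sum_{s,t\le n}\mathbf P(A_s\cap A_t)}.$$

*(b) (Lévy; see [19].) Let $(\mathcal F_t)$ be a filtration and $A_t\in\mathcal F_t$. Up to a null set, $A_t$ occurs infinitely often exactly when $\sum_t\mathbf P(A_t\mid\mathcal F_{t-1})=\infty$.*

*(c) (Kronecker; see [19].) If $0<b_t\uparrow\infty$ and $\sum_th_t/b_t$ converges, then $\sum_{s\le t}h_s=o(b_t)$.*
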